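\documentclass[11pt,journal,letterpaper,onecolumn]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\Exp}{{\sf E}}
\newcommand{\Pro}{{\sf P}}
\newcommand{\Hyp}{{\sf H}}
\newcommand{\gNP}{\gamma_{\text{NP}}}
\newcommand{\dNP}{\delta^{\text{NP}}}
\newcommand{\testgt}{\underset{\Hyp_0}{\overset{\Hyp_1}{\gtreqqless}}}
\newcommand{\testlt}{\underset{\Hyp_0}{\overset{\Hyp_1}{\lesseqqgtr}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Joint Detection and Estimation:\\ A Short Proof for the Optimum Single-Step Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short and elementary proof of the theorem of Moustakides, Jajamovich, Tajer and Wang that identifies the scheme of least conditional estimation cost under a false alarm and a miss constraint. One inequality bounds the cost of every admissible scheme from below by a function of the two thresholds. This function attains its maximum in a triangle, and its one-sided derivatives at the maximum produce a test that meets the bound. The argument needs no implicitly defined threshold curve, no weak compactness and no separation theorem. It also covers ties of the combined statistic, which the original assumptions do not exclude. Two examples show what must be allowed at ties and at the smallest feasible miss probability.
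\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{radar} that declares a target is expected to locate it, and a procedure that declares a change in a data record is expected to date it. In such problems the detector selects the observations on which the estimator will be judged, so the two should be designed together. Following the Bayesian treatment in \cite{Middleton} and the Neyman-Pearson-like treatment in \cite{GLR}, Moustakides, Jajamovich, Tajer and Wang \cite{MJTW} proposed to minimize the estimation cost given a correct detection, with bounds on both error probabilities. Their main result \cite[Theorem 1]{MJTW} states that the Bayes estimator, combined with a test that has at most two adjustable thresholds, is optimum.

The difficult part of this theorem is the \textit{existence} of thresholds that meet both bounds with equality. There are two established ways to obtain them. The first is that of \cite{MJTW}: one constraint is solved for one threshold as a function of the other, the resulting curve is followed to infinity, and the intermediate value theorem is applied along it. The continuity needed for this is not verified there, and it can fail under the stated assumptions. The second is the generalized Neyman-Pearson lemma of Dantzig and Wald \cite{DW}, whose textbook proof \cite[Theorem 3.6.1]{LR} rests on weak compactness of the set of tests and on a supporting hyperplane. The convex duality treatments \cite{CK,RK} likewise use functional analysis.

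Two recent works are close to our subject. Franc, Prusa and Paplham \cite[Theorem 3]{Franc} obtain the same rule for classification with a reject option. They assume that a minimizer exists, and they point out that ties cannot be resolved arbitrarily. Reinhard and Zoubir \cite[Section 2.3]{RZ} describe how the coefficients of a joint scheme are found by maximizing a dual function, leaving randomization aside; see \cite{RFZ} for the sequential case.

We also maximize a dual function. That idea and the underlying Lagrangian bound are classical, as is the mixing of two deterministic tests. What we add is a direct passage from the maximizer to the optimum test. We rotate the decision boundary about a point chosen to give the prescribed detection probability. The two senses of rotation yield two tests whose false alarm probabilities lie on either side of the prescribed level, and we mix them. Ties need no separate case. The only tools are dominated convergence, the intermediate value theorem and the existence of a maximum on a compact subset of the plane. None of the results cited above is used.

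Section\,II contains the formulation, the lower bound, the theorem and two examples. Section\,III concludes, and the Appendix proves the theorem.

\section{The Optimum Combined Scheme}
We adopt the model of \cite{MJTW}. The observation $X$ follows one of the hypotheses

\indent$\Hyp_0:~X\sim f_0(X)$\\
\indent$\Hyp_1:~X\sim f_1(X|\theta),~\theta\sim\pi(\theta)$,

\noindent with known densities, and $\Pro_i,\Exp_i$ denote probability and expectation under $\Hyp_i$. A \textit{scheme} consists of a test $\delta(X)\in[0,1]$, which is the probability of deciding $\Hyp_1$, and an estimator $\hat{\theta}(X)$. We usually omit the argument $X$, and we identify tests that agree almost surely.

\textit{Detection}: Let $f_1(X)=\int f_1(X|\theta)\pi(\theta)\,d\theta$ and $\cL=f_1(X)/f_0(X)$. The Neyman-Pearson test of level $\alpha$ is $\dNP=\ind{\{\cL>\gNP\}}$, where $\Pro_0(\cL>\gNP)=\alpha$. Its miss probability is denoted by $\beta(\alpha)$.

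\textit{Estimation}: For a cost $C(U,\theta)\ge0$, let $\cC(U|X)=\Exp_1[C(U,\theta)|X]$. The Bayes estimator $\hat{\theta}_o(X)$, which is assumed to exist, minimizes $\cC(U|X)$ over $U$. The minimum is denoted by $\cC_o=\cC_o(X)\ge0$.

As in \cite{MJTW}, we assume that $\cC_o$ and $\cL$ are real random variables with no atoms under either hypothesis. No moment of $\cC_o$ is required to be finite. Since $\Pro_0(\cL=0)=0$, the variable $W=1/\cL$ satisfies
\begin{equation}
\Exp_1[\delta W]=\Exp_0[\delta]\quad\text{for every test }\delta.
\label{eq:W}
\end{equation}
In particular $\Exp_1[W]=1$, and $\Pro_1$-null events are $\Pro_0$-null.

\subsection{Single-Step Test}
Fix $0<\alpha<1$ and $\beta(\alpha)\le\beta<1$, and write $p=1-\beta$. A test, or a scheme that uses it, is called \textit{admissible} if
\begin{equation}
\Exp_0[\delta]\le\alpha,\qquad\Exp_1[\delta]\ge p.
\label{eq:constraints}
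\end{equation}
An admissible scheme is \textit{optimum} if, among all admissible schemes, it minimizes the average cost given a correct detection,
\begin{equation}
\cJ(\delta,\hat{\theta})=\frac{\Exp_1[\delta\,C(\hat{\theta},\theta)]}{\Exp_1[\delta]}.
\end{equation}

For $\lambda\in\mathbb{R}$ and $\gamma\ge0$ define
\begin{equation}
Z=\lambda-\gamma W-\cC_o,\qquad
\Phi(\lambda,\gamma)=\lambda p-\gamma\alpha-\Exp_1[Z^+],
\label{eq:Phi}
\end{equation}
where $Z^+=\max\{Z,0\}\le|\lambda|$. (For $\gamma=0$, $\Phi/p$ is the lower-tail form of the function used by Rockafellar and Uryasev \cite{RU} for tail means.) We call $\delta$ a \textit{$(\lambda,\gamma)$-test} if $\delta=1$ on $\{Z>0\}$ and $\delta=0$ on $\{Z<0\}$, that is, if $\delta Z=Z^+$. Its values at the ties $\{Z=0\}$ are unrestricted. The next lemma deals with the estimator, the test and the denominator of $\cJ$ all at once.

\begin{lemma}\label{lem:1}
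For $\lambda\in\mathbb{R}$ and $\gamma\ge0$, every admissible scheme satisfies $\cJ(\delta,\hat{\theta})\ge\Phi(\lambda,\gamma)/p$. Equality holds, so that the scheme is optimum, if $\hat{\theta}=\hat{\theta}_o$ and $\delta$ is an admissible $(\lambda,\gamma)$-test with $\Exp_1[\delta]=p$ and $\gamma\Exp_0[\delta]=\gamma\alpha$.
\end{lemma}
\begin{IEEEproof}
Conditioning on $X$ and then using \eqref{eq:W} and \eqref{eq:Phi},
\begin{equation}
\cJ(\delta,\hat{\theta})\ge\frac{\Exp_1[\delta\,\cC_o]}{\Exp_1[\delta]}
=\lambda-\frac{\Exp_1[\delta Z]+\gamma\Exp_0[\delta]}{\Exp_1[\delta]}
\ge\lambda-\frac{\Exp_1[Z^+]+\gamma\alpha}{p}=\frac{\Phi(\lambda,\gamma)}{p}.
\label{eq:chain}
\end{equation}
In the second inequality we first raised the numerator to a nonnegative number and then lowered the denominator. Under the stated conditions both inequalities are equalities.
\end{IEEEproof}

Let $\lambda_o$ solve
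\begin{equation}
\Pro_1(\cC_o\le\lambda_o)=p.
\label{eq:lo}
\end{equation}
A solution exists and is positive, because $\cC_o$ is nonnegative and has no atoms. Different solutions give nested events of equal probability, so the choice affects only null sets.

\begin{theorem}[Moustakides, Jajamovich, Tajer and Wang]\label{th:1}
Let $0<\alpha<1$ and $\beta(\alpha)\le\beta<1$. The Bayes estimator $\hat{\theta}_o$ forms an optimum scheme with the following test.
\begin{itemize}
\item[(a)] If $\Pro_0(\cC_o\le\lambda_o)\le\alpha$, the test is
\begin{equation}
\cC_o(X)\testlt\lambda_o.
\label{eq:testa}
\end{equation}
\item[(b)] If $\Pro_0(\cC_o\le\lambda_o)>\alpha$ and $\beta>\beta(\alpha)$, it is any test of the form
\begin{equation}
\cL(X)[\lambda-\cC_o(X)]\testgt\gamma,\qquad\gamma\ge0,
\label{eq:testb}
\end{equation}
that meets both constraints in \eqref{eq:constraints} with equality. Such a test exists, with $\lambda,\gamma>0$.
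\item[(c)] If $\beta=\beta(\alpha)$, it is $\dNP$, which meets both constraints with equality and is the only admissible test.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\textit{Remark 1:} The statement in \cite{MJTW} does not separate (c) from (b), although the proof given there uses $\beta>\beta(\alpha)$. The test in (c) is \eqref{eq:testb} divided by $\lambda$, with $1/\lambda=0$ and $\gamma/\lambda=\gNP$. This reading is unavoidable, since by Example~2 below finite thresholds need not exist at the endpoint. When they do exist, Lemma\,\ref{lem:1} applies to them as well.

\textit{Remark 2:} In cases (a) and (b) the optimum cost equals $\max\Phi/p$, and in case (b) every maximizer of $\Phi$ is a valid pair of thresholds. Any optimum scheme must then give equality in \eqref{eq:chain}, which forces $\delta Z=Z^+$. The forms \eqref{eq:testa} and \eqref{eq:testb} are therefore also necessary.

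\textit{Remark 3:} In case (b) ties may have positive probability, and the decision at a tie may have to depend on $X$. It can always be made without randomization, as we show at the end of the Appendix.

\subsection{Examples: Ties and the Endpoint}
Let $X\in(0,1)$ with $f_0(X)=2X$ and $f_1(X)=1$. Under $\Hyp_1$, let $\theta$ given $X$ be Gaussian with mean $0$ and variance $c(X)$, where $c$ is positive and strictly decreasing. With the squared error cost we have $\cC_o=c(X)$ and $W=2X$, so the assumption of no atoms holds. The Neyman-Pearson test decides $\Hyp_1$ when $X<\sqrt{\alpha}$, hence $\beta(\alpha)=1-\sqrt{\alpha}$. Take $\beta=1/2$. The test \eqref{eq:testa} then decides $\Hyp_1$ when $X>1/2$ and has false alarm probability $3/4$.

\textit{Example 1:} Let $c(X)=1-X$ and $\alpha=1/3$. We are in case (b), with $Z=\lambda-1+(1-2\gamma)X$. Unless $Z$ vanishes identically, a $(\lambda,\gamma)$-test with detection probability $1/2$ decides $\Hyp_1$ on $(0,1/2)$ or on $(1/2,1)$, and its false alarm probability is $1/4$ or $3/4$. We must therefore have $(\lambda,\gamma)=(1,1/2)$, and \textit{every} observation is a tie. Thus no event $\{\cL[\lambda-\cC_o]\ge\gamma\}$, which is what the proof in \cite{MJTW} looks for, meets both constraints with equality. A constant randomization probability fails too, since it gives $\Exp_0[\delta]=\Exp_1[\delta]$. Our proof mixes the two intervals with weights $5/6$ and $1/6$, and its nonrandomized version decides $\Hyp_1$ on $(1/12,7/12)$.

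\textit{Example 2:} Let $c(X)=1-\sqrt[3]{X-1/2}$ and $\alpha=1/4$, so that $\beta=\beta(\alpha)$. The only admissible test decides $\Hyp_1$ to the left of $1/2$ and $\Hyp_0$ to the right. For all finite $\lambda,\gamma$, however, $Z=\lambda-1-2\gamma X+\sqrt[3]{X-1/2}$ is strictly increasing near $X=1/2$. Hence no test \eqref{eq:testb} with finite thresholds is admissible.

\section{Conclusion}
The optimum single-step scheme follows from one lower bound and the first-order condition at its maximum. The bound replaces the estimator lemma, the rescaling of tests and the two Lagrangian computations of \cite{MJTW}. The first-order condition replaces the construction of the threshold curve and the analysis of its limit. It also tells us how to decide at ties, so no assumption beyond the original ones is needed.

\section{Appendix}

{\em Proof of Theorem\,\ref{th:1}:} (a) The test \eqref{eq:testa} is an admissible $(\lambda_o,0)$-test with $\Exp_1[\delta]=p$, so Lemma\,\ref{lem:1} applies.

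(b) Since $\cL[\lambda-\cC_o]-\gamma=\cL Z$, the tests \eqref{eq:testb} are exactly the $(\lambda,\gamma)$-tests. By Lemma\,\ref{lem:1} it remains only to find one with $\Exp_1[\delta]=p$ and $\Exp_0[\delta]=\alpha$.

\textit{Maximizing $\Phi$.} Because $\beta>\beta(\alpha)$, for large $n$ the event $\cB=\{\cL>\gNP,\ \cC_o\le n\}$ has $\Pro_1(\cB)>p$ and $\Pro_0(\cB)\le\alpha$. Wherever $\Phi\ge0$, the bounds $Z^+\ge0$ and $Z^+\ge Z\ind{\cB}$ give, respectively,
\begin{equation}
0\le\gamma\alpha\le\lambda p,\qquad\lambda[\Pro_1(\cB)-p]\le n.
\label{eq:triangle}
\end{equation}
So $\Phi$ is negative outside a triangle. It is continuous and $\Phi(0,0)=0$, hence it has a maximizer $(\lambda,\gamma)$ over $\mathbb{R}\times[0,\infty)$. Fix this point and the corresponding $Z$.

\textit{Differentiating.} Move to $(\lambda+\epsilon u,\gamma+\epsilon v)$, where $\epsilon>0$ is small and $v\ge0$ if $\gamma=0$. Then $Z$ becomes $Z+\epsilon Y$ with $Y=u-vW$. The quotient $[(Z+\epsilon Y)^+-Z^+]/\epsilon$ is bounded in absolute value by the integrable variable $|Y|$, and as $\epsilon\downarrow0$ it tends to $Y\ind{\cA(u,v)}$, where
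\begin{equation*}
\cA(u,v)=\{Z>0\}\cup\{Z=0,\ vW<u\}.
\end{equation*}
Since $\Phi$ cannot increase, dominated convergence and \eqref{eq:W} yield
\begin{equation}
v\,[\Pro_0(\cA(u,v))-\alpha]\le u\,[\Pro_1(\cA(u,v))-p].
\label{eq:key}
\end{equation}
For $(u,v)=(\pm1,0)$ this reads
\begin{equation}
\Pro_1(Z>0)\le p\le\Pro_1(Z\ge0).
\label{eq:sandwich}
\end{equation}
If $\gamma$ were $0$, then $\lambda$ would solve \eqref{eq:lo}, by \eqref{eq:sandwich} and the absence of atoms in $\cC_o$. The choice $(u,v)=(0,1)$ would then give $\Pro_0(\cC_o\le\lambda)\le\alpha$, contrary to the hypothesis of (b). Thus $\gamma>0$, so \eqref{eq:key} holds for all $(u,v)$, and $\lambda>0$ by \eqref{eq:triangle}.

\textit{Choosing the test.} Fix $v=1$ or $v=-1$. The function $u\mapsto\Pro_1(\cA(u,v))$ is continuous, because $W$ has no atoms. It takes both outer values in \eqref{eq:sandwich}, because $0\le W\le\lambda/\gamma$ on $\{Z=0\}$. It therefore equals $p$ for some $u$, and for this $u$ the right side of \eqref{eq:key} vanishes. The events $\cA_+$ and $\cA_-$ so obtained from $v=1$ and $v=-1$ satisfy
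\begin{equation}
\Pro_1(\cA_+)=\Pro_1(\cA_-)=p,\qquad\Pro_0(\cA_+)\le\alpha\le\Pro_0(\cA_-).
\label{eq:bracket}
\end{equation}
A suitable convex combination of $\ind{\cA_+}$ and $\ind{\cA_-}$ is the required $(\lambda,\gamma)$-test.

(c) If $\beta=\beta(\alpha)$, every admissible $\delta$ satisfies
\begin{equation*}
\Exp_1[(\dNP-\delta)(1-\gNP W)]=(p-\Exp_1[\delta])-\gNP(\alpha-\Exp_0[\delta])\le0.
\end{equation*}
The integrand is nonnegative and its second factor is almost surely nonzero, so $\delta=\dNP$. The first inequality in \eqref{eq:chain}, which is an equality for $\hat{\theta}_o$, completes the proof. \hfill$\blacksquare$

\medskip
{\em Proof of the claim in Remark 3:} We keep the notation of (b). Put $m=\Pro_1(Z=0)$ and $a=p-\Pro_1(Z>0)$, so that $0\le a\le m$. The function $F(w)=\Pro_1(Z=0,\ W\le w)$ is continuous, hence $\Pro_1(Z=0,\ F(W)\le t)=t$ for $0\le t\le m$. Each of the events
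\begin{equation*}
\cB_t=\{Z>0\}\cup\{Z=0,\ t<F(W)\le t+a\},\qquad0\le t\le m-a,
\end{equation*}
thus has $\Pro_1(\cB_t)=p$, and $\Pro_0(\cB_t)=\Exp_1[W\ind{\cB_t}]$ is continuous in $t$ by dominated convergence. Both $\cB_0$ and $\cA_+$ add to $\{Z>0\}$ the ties with the smallest values of $W$, up to mass $a$, so they agree almost surely. Likewise $\cB_{m-a}$ and $\cA_-$ both add the ties with the largest values. By \eqref{eq:bracket} some $t$ has $\Pro_0(\cB_t)=\alpha$, and $\ind{\cB_t}$ is a nonrandomized $(\lambda,\gamma)$-test that meets both constraints with equality. \hfill$\blacksquare$

\end{document}
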